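# Horizon-Free Guarantees for Infrequent Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit INFEX, the linear bandit framework of Lee and Oh (2025), which calls a base algorithm on a prescribed schedule and is greedy at all other times. Their main theorem charges the greedy steps a burn-in cost plus a term of order $(\log T+d\log\log T+d\log\frac d\Delta)^2/\Delta$. We show that, for the same algorithm and any finite set of arms, this term can be replaced by one that does not depend on $T$. Without any restriction on the number of arms, we remove the square. Our analysis also allows the optimal arm to vary randomly, with no diversity assumption. With LinUCB as the base algorithm, the expected regret of all greedy steps is bounded on every finite instance if and only if the number of exploratory steps up to time $t$ is $\omega(\log t)$. The main tool is a confidence bound for adaptive ridge regression on $K$ arms whose squared radius, $O(d\log(K+d)+\log\frac1\delta)$, is valid at all times. We also determine the worst-case regret of every schedule in fixed dimension, up to logarithmic factors.

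## 1 Introduction

In a linear bandit, an agent repeatedly chooses a feature vector and observes a noisy reward whose mean is linear in that vector. Optimistic and randomized algorithms may depart from the apparently best arm at any step, which is undesirable when experiments are expensive. The greedy policy never does so, but it can lock onto a wrong arm.

Lee and Oh (2025) proposed INFEX as a compromise. It calls a base algorithm $\mathsf{Alg}$ at $f(T)$ of the first $T$ steps and otherwise follows the ridge estimator. Their Theorem 1 assumes a fixed optimal arm with gap $\Delta$, a base algorithm with polylogarithmic regret, and $f(t)=\omega(\log t)$. It bounds the regret with high probability by

$$\mathcal R_{\mathsf{Alg}}(f(T))+G_{\rm const}+O\Big(\tfrac1\Delta\big(\log T+d\log\log T+d\log\tfrac d\Delta\big)^2\Big),\tag{1}$$

where $G_{\rm const}$ is a burn-in cost. However good the base algorithm is, (1) never falls below order $\log^2T$. This leaves three questions, of which the last two are posed by Lee and Oh:

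1. Does the cost of the greedy steps have to grow with $T$?
2. Can the guarantee survive when the optimal arm changes over time?
3. How does the worst-case regret depend on the schedule?

Our contributions are the following.

- For $K$ arms and confidence $1-\delta$, we replace the last term of (1) by $\tilde O\big(d(d\log K+\log\frac1\delta)/\Delta\big)$, with no hidden dependence on $T$ (Theorem 1). This holds for every base algorithm and every infinite schedule.
- For any number of arms and confidence $1-2/T$, we replace that term by $O\big((\log T+d\log(2+\frac d\Delta))/\Delta\big)$ (Corollary 1).
- Theorem 1 covers i.i.d. arm sets with a positive gap, so the optimal arm may change at every step.
- We show that the greedy steps have bounded *expected* regret under every $\omega(\log t)$ schedule when $\mathsf{Alg}$ is LinUCB or satisfies a tail condition (Theorem 2).
- We prove a horizon-free confidence bound for adaptive regression (Theorem 3), a lower bound on the burn-in (Theorem 4), and nearly matching worst-case bounds (Theorem 5).

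### 1.1 Related Work

**Greedy policies and infrequent exploration.** The closest work is Lee and Oh (2025). We take from it the algorithm, the idea of tracking the estimation error of the optimal arm, and the two-arm instance used for lower bounds. Jin et al. (2023) mix Thompson sampling with greedy steps in bandits without features. Kannan et al. (2018) and Bastani et al. (2021) analyze the purely greedy policy under diversity of the contexts.

**Constant regret.** He et al. (2021) and Zhang et al. (2023) obtain horizon-free guarantees for optimistic algorithms by partitioning or discarding observations. The greedy steps of INFEX use one estimator fitted to all the data, so those arguments do not apply. Hao et al. (2020) and Papini et al. (2021) obtain bounded regret when the optimal arms span $\mathbb R^d$. We borrow their idea of using the Gram matrix of the optimal arms, but allow it to be singular.

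**Adaptive least squares.** The standard squared confidence radius is of order $d\log T+\log\frac1\delta$ (Abbasi-Yadkori et al., 2011). For unrestricted covariates, growth with $T$ is unavoidable (Lai and Wei, 1982; Khamaru et al., 2021). For finitely many arms, Lattimore and Szepesvári (2017) give a squared radius of order $d\log(d\log T)+\log\frac1\delta$, and Liu et al. (2026) use one of order $K\log\log T$. Pronzato (2009) proves asymptotic consistency results on finite design spaces. We know of no earlier bound that is independent of the horizon and of the geometry of the arms, and logarithmic in $K$.

Our proof uses two classical geometric devices: barycentric subdivision and sign-conformal decomposition (Rockafellar, 1969). Lemma 3 is a form of the recursion of Lai and Wei (1982), and similar high-probability versions are known (e.g., Jun and Kim, 2024).

## 2 Problem Setting

Let $\mathcal X$ be a deterministic subset of the unit ball of $\mathbb R^d$, with cardinality $K\ge2$, possibly infinite. At step $t$ the agent sees $\mathcal X_t\subseteq\mathcal X$, chooses $X_t\in\mathcal X_t$, and observes $Y_t=X_t^\top\theta^*+\eta_t$, where $\|\theta^*\|_2\le S$. All maxima over $\mathcal X_t$ are assumed to be attained.

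There is a filtration $(\mathcal F_t)$ such that $\mathcal X_t$ and $X_t$ are $\mathcal F_{t-1}$-measurable, $\eta_t$ is $\mathcal F_t$-measurable, and $\mathbb E[e^{s\eta_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$ for all real $s$.

Except in Theorems 3 and 5, we make the following assumption.

**Assumption 1.** Each $\mathcal X_t$ contains an arm $x_t^*$ whose mean reward exceeds that of every other arm in $\mathcal X_t$ by at least $\Delta>0$. The vectors $x_1^*,x_2^*,\dots$ are i.i.d.

A constant sequence $x_t^*=x^*$ is allowed, so this includes the setting of Lee and Oh. It also includes all i.i.d. arm sets with gap $\Delta$.

We write $\mathrm{reg}_t=(x_t^*-X_t)^\top\theta^*\in[0,2S]$ and $\mathcal R(T)=\sum_{t\le T}\mathrm{reg}_t$.

## 3 Algorithmic Framework: INFEX

The inputs are a base algorithm $\mathsf{Alg}$ and a deterministic schedule $\mathcal T_e\subseteq\mathbb N$. Define

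$$V_t=I_d+\sum_{s\le t}X_sX_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}X_sY_s .$$

> **Algorithm 1: INFEX$(\mathsf{Alg},\mathcal T_e)$** (Lee and Oh, 2025). At each step $t$:
> 1. If $t\in\mathcal T_e$, let $\mathsf{Alg}$ select $X_t$.
> 2. Otherwise, select $X_t\in\arg\max_{x\in\mathcal X_t}x^\top\hat\theta_{t-1}$.

Our results hold whether $\mathsf{Alg}$ sees all observations or only its own.

## 4 Theoretical Analysis

### 4.1 Notations and Definitions

Let $f(t)=|\mathcal T_e\cap[1,t]|$ and $f^{-1}(n)=\min\{t:f(t)\ge n\}$. Let $\mathcal R_{\mathsf{Alg}}(n)$ be the regret of the first $n$ calls to $\mathsf{Alg}$, and let $N_{\rm sub}(n)$ be the number of those calls that select a suboptimal arm. The regret of the greedy steps is

$$\mathcal R^G(T)=\mathcal R(T)-\mathcal R_{\mathsf{Alg}}(f(T)).$$

In $O(\cdot)$ notation, $\sigma$, $S$ and fixed exponents count as constants. Put $\alpha_t=\log\det V_t\le d\log(1+t/d)$. We use three radii:

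$$\beta_t=\sigma\sqrt{\alpha_t+2\log\tfrac1\delta}+S,\qquad \bar\beta_t=\sigma\sqrt{d\log(1+\tfrac td)+2\log\tfrac1\delta}+S,$$

$$\gamma=2\sqrt{S^2+2\sigma^2\Big(d\log\big(8(K+d)\big)+\log\tfrac{K^2}\delta\Big)} .$$

We set $\gamma=\infty$ if $K=\infty$, and write $\gamma(\delta)$ when the confidence level needs to be displayed.

Let $\Sigma=\mathbb E[x_1^*x_1^{*\top}]$, with pseudo-inverse $\Sigma^\dagger$, and define

$$\kappa=\max\{1,\ \operatorname{ess\,sup}\,x_1^{*\top}\Sigma^\dagger x_1^*\}.$$

This is finite for every distribution because the arms are bounded. It equals $1$ for a fixed optimal arm.

Let $\tau_{\mathsf{Alg}}$ be the largest $n\le f(T)$ with $N_{\rm sub}(n)>n/(4\kappa)$, or $0$ if there is none. Since $\Delta N_{\rm sub}(n)\le\mathcal R_{\mathsf{Alg}}(n)$, it is bounded in $T$ whenever $\mathsf{Alg}$ has sublinear regret. For example, if $\mathcal R_{\mathsf{Alg}}(n)=O(d^a\Delta^{-b}\log^c\frac n\delta)$ for all $n$, then uniformly in $T$,

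$$\tau_{\mathsf{Alg}}=O\Big(\frac{\kappa d^a}{\Delta^{b+1}}\log^c\Big(2+\frac{\kappa d}{\Delta\delta}\Big)\Big).$$

Finally, let $\tau=1+\max\{\tau_{\mathsf{Alg}},n_0\}$. Here $n_0=0$ for a fixed optimal arm, and $n_0=\lceil8\kappa\log(8\kappa d/\delta)\rceil$ otherwise.

### 4.2 Main Results

**Theorem 1 (Regret of INFEX).** *Let $\mathsf{Alg}$ be any algorithm, $\mathcal T_e$ any infinite schedule, and $\delta\in(0,1)$. With probability at least $1-4\delta$, simultaneously for all $T$,*

$$\mathcal R(T)\le\mathcal R_{\mathsf{Alg}}(f(T))+G_{\rm const}+\frac1\Delta\min\Big\{32\beta_T^2,\ 16d\gamma^2\log\Big(1+\frac{8\gamma^2}{\Delta^2}\Big)\Big\},$$

*where*

$$G_{\rm const}=2Sf^{-1}(\tau)+\sum_{t:\,f(t)\ge1}\rho_t\mathbf 1\{\rho_t\ge\Delta\},\qquad \rho_t=4\min\{\gamma,\bar\beta_t\}\sqrt{\frac{\kappa}{f(t)}} .$$

*The sum has finitely many nonzero terms if $K<\infty$ or if $f(t)=\omega(\log t)$.*

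To evaluate the sum, let $t_*$ be its last nonzero index (or $1$ if there is none). Put $\zeta=\min\{\gamma,\bar\beta_{t_*}\}$ and $n_*=16\kappa\zeta^2/\Delta^2$.

**Table 1.** Bounds on $G_{\rm const}$.

| $f(t)$ | $G_{\rm const}$ |
|---|---|
| $\lfloor t/m\rfloor$ | $O(m\tau+m\kappa\zeta^2/\Delta)$ |
| $\Theta(t/\log^rt)$ | $O(\tau\log^r(2\tau)+\Delta n_*\log^r(2+n_*))$ |
| $\Theta(t^r)$, $0<r\le1$ | $O(\tau^{1/r}+\Delta n_*^{1/r})$ |
| $\Theta(\log^rt)$, with $r>1$ if $K=\infty$ | $e^{O(\tau^{1/r})}+\Delta e^{O(n_*^{1/r})}$ |

We always have $\zeta^2=O(d\log(K+d)+\log\frac1\delta)$. In the first three rows we also have $\zeta^2=O(d\log(2+\frac{m\kappa d}\Delta)+\log\frac1\delta)$ for every $K$, taking $m=1$ in the second and third rows.

**Discussion of Theorem 1.** Fix $\delta$ and a finite set of arms. If $\mathsf{Alg}$ has sublinear regret, the only term that can grow without bound is its own regret. This needs neither polylogarithmic regret nor $f(t)=\omega(\log t)$.

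The burn-in has the same form as in Lee and Oh (2025, Table 1), and it improves for very sparse schedules. For $f(t)=\Theta(\log^rt)$ and finite $K$, the exponent in its second term scales as $\Delta^{-2/r}$ instead of $\Delta^{-2/(r-1)}$.

The first entry of the minimum gives a direct comparison with (1).

**Corollary 1.** *Suppose that the optimal arm is fixed and that $\mathcal R_{\mathsf{Alg}}(f(T))=O(d^a\Delta^{-b}\log^cT)$ with probability at least $1-1/T$. Take $\delta=1/(4T)$. For any $K\le\infty$, with probability at least $1-2/T$,*

$$\mathcal R(T)\le\mathcal R_{\mathsf{Alg}}(f(T))+2G_{\rm const}+O\Big(\frac{\log T+d\log(2+d/\Delta)}{\Delta}\Big).$$

Our $G_{\rm const}$ depends on $\delta$. Section 4.3 shows that such dependence is unavoidable, in (1) as well.

**Expected regret.** Taking $\delta\approx1/T$ would reintroduce the horizon. We avoid this by integrating over confidence levels.

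By *LinUCB with horizon $T$* we mean the usual rule that maximizes

$$x^\top\tilde\theta+\big(\sigma\sqrt{\log\det W+2\log T}+S\big)\|x\|_{W^{-1}},$$

where $W$ and $\tilde\theta$ are the regularized Gram matrix and ridge estimator of the data available to it.

**Theorem 2 (Bounded expected regret of the greedy steps).** *Let $K<\infty$ and $f(t)=\omega(\log t)$. There is a finite $C$, depending only on the instance and the schedule, such that the following hold for all $T\ge2$.*

*(a) For every $\mathsf{Alg}$,*

$$\mathbb E\,\mathcal R^G(T)\le C+2S\sum_{t\le T}\mathbb P\Big(N_{\rm sub}(f(t))>\frac{f(t)}{4\kappa}\Big).$$

*(b) If $\mathsf{Alg}$ is LinUCB with horizon $T$, then $\mathbb E\,\mathcal R^G(T)\le C$ and $\mathbb E\,\mathcal R(T)\le C\log T$.*

The bound in (a) is uniform in $T$ if, for example, $f(t)=\Theta(t^r)$ and $\mathbb P(N_{\rm sub}(n)>n/(4\kappa))=O(n^{-q})$ with $qr>1$.

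The horizon-free parts of both theorems rest on the following result, which holds for any rule of selecting arms.

**Theorem 3 (Horizon-free confidence bound).** *Let $K<\infty$, and fix $z\in\mathbb R^d$, $\varepsilon>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $t\ge0$ with $z^\top(\hat\theta_t-\theta^*)\ge\varepsilon$ satisfies*

$$\varepsilon\le2\|z\|_{V_t^{-1}}\sqrt{S^2+2\sigma^2\Big(d\log\big(8(K+d)\big)+\log\tfrac1\delta\Big)} .$$

Thus, once $\|z\|_{V_t^{-1}}$ falls below a fixed threshold, no later adaptive sampling can produce an error of size $\varepsilon$ in direction $z$.

### 4.3 Necessity of the Burn-in and the Worst-Case Regret

**Theorem 4.** *Let $d=1$, $\mathcal X_t=\{0,1\}$ and $\theta^*=\Delta\in(0,1]$, with standard Gaussian noise. For every $\mathsf{Alg}$, every schedule and every $t$,*

$$\mathbb P\Big(\mathcal R^G(t)\ge\Delta\big(t-3f(t)-1\big)\Big)\ge\tfrac14e^{-(2f(t)+1)\Delta^2}.$$

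Take the largest $t$ for which the right side is at least $\delta$. For small $\delta$, with probability at least $\delta$, the greedy regret is

- $\Omega(m\log(1/\delta)/\Delta)$ if $f(t)=\lfloor t/m\rfloor$ with $m\ge8$;
- $\Omega\big(\Delta(\log(1/\delta)/\Delta^2)^{1/r}\big)$ if $f(t)=\lfloor t^r\rfloor$ with $r<1$.

On this instance, these match the second terms in the corresponding rows of Table 1.

If $f(t)\le c\log t$ infinitely often and $2c\Delta^2<1$, Theorem 4 shows that $\mathbb E\,\mathcal R^G(t)$ is unbounded. This recovers the necessity result of Lee and Oh (2025, Theorem 3). The schedule condition in Theorem 2(b) is therefore exact.

**Remark 1.** Lee and Oh state (1) with probability $1-2/T$ and with $G_{\rm const}$ independent of $T$. Their constant must be read as depending on the confidence level, which enters their proof through $\beta_t$. Indeed, for $f(t)=\lfloor t^{1/3}\rfloor$, Theorem 4 gives $\mathcal R^G(T)=\Omega(\log^3T)$ with probability at least $T^{-1/2}$.

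**Theorem 5 (Worst-case regret).** *Let $\mathcal X_t=\mathcal X$ for all $t$, with no gap assumption. Suppose $1\in\mathcal T_e$, and put $F(T)=\sum_{t\le T}f(t)^{-1/2}$.*

*(a) With probability at least $1-2\delta$, we have $\mathcal R(T)\le(2B+4\beta_T)F(T)$, where $B=\max_{1\le n\le f(T)}\mathcal R_{\mathsf{Alg}}(n)/\sqrt n$.*

*(b) For every $\mathsf{Alg}$ and $T$, some instance with $d=\sigma=S=1$ and $K=2$ has $\mathbb E\,\mathcal R(T)\ge cF(T)/(1+\log T)$, where $c>0$ is universal.*

For LinUCB, $B=\tilde O(d)$ with high probability (Abbasi-Yadkori et al., 2011, Theorem 3). In fixed dimension, the best worst-case regret of INFEX is therefore $F(T)$ up to logarithmic factors. Since $F(T)\ge T/\sqrt{f(T)}$, regret $\tilde O(\sqrt T)$ requires $f(T)\ge T/\mathrm{polylog}(T)$. This confirms the conjecture of Lee and Oh that $\omega(\log t)$ exploration does not suffice for the minimax rate.

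### 4.4 Sketch of Proof

Write $u_t=\hat\theta_t-\theta^*$ and $e_t=X_t^\top u_{t-1}$. At a greedy step, $X_t^\top\hat\theta_{t-1}\ge x_t^{*\top}\hat\theta_{t-1}$, and hence

$$\mathrm{reg}_t\le e_t-x_t^{*\top}u_{t-1}.\tag{2}$$

Call a greedy step with positive regret an *overestimation step* if $e_t\ge\mathrm{reg}_t/2$, and an *underestimation step* otherwise. By (2), an underestimation step has $-x_t^{*\top}u_{t-1}\ge\mathrm{reg}_t/2$.

In both cases some error is at least $\Delta/2$. The usual confidence ellipsoid also controls arbitrarily small errors, and its radius grows with time. Theorem 3 instead detects a large error using finitely many fixed test vectors, supplied by the next two lemmas. In both, $A$ is a finite set spanning $\mathbb R^d$.

**Lemma 1.** *The space $\mathbb R^d$ is a union of at most $(2|A|)^d$ convex cones, each generated by $d$ vectors, such that $(a^\top v)(a^\top v')\ge0$ whenever $a\in A$ and $v,v'$ lie in the same cone.*

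**Lemma 2.** *For each $z\in\mathbb R^d$ there is a set $H\subseteq\{h:z^\top h=\frac12\}$ with $|H|\le(8|A|)^d$ and the following property. Whenever $z^\top u\ge1$, some $h\in H$ satisfies $(a^\top h)^2\le(a^\top h)(a^\top u)$ for all $a\in A$.*

This inequality holds arm by arm. It therefore survives weighting by the numbers of selections, however large or adaptively chosen they are.

For the bound that does not involve $K$, we control the squared prediction errors directly. Bounding each one by its confidence width would lose a factor $\alpha_T$.

**Lemma 3.** *With probability at least $1-\delta$, $\sum_{t\le T}e_t^2\le8\beta_T^2$ for all $T$.*

Finally, underestimation stops once the base algorithm has covered the directions in which optimal arms lie.

**Lemma 4.** *For each $n\ge1$ there is an event $E_n$, of probability at least $1-de^{-n/(8\kappa)}$, on which the following holds almost surely. If $N_{\rm sub}(n)\le n/(4\kappa)$, then $\|x_t^*\|^2_{V_{t-1}^{-1}}\le4\kappa/n$ at every greedy step $t$ with $f(t)=n$. For a fixed optimal arm, $E_n$ has probability one.*

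Complete proofs are given in the appendices.

## 5 Conclusion

On a finite set of arms, the greedy steps of INFEX have a bounded total cost, even when the optimal arm varies randomly. In the worst case over instances, the price of a schedule is $\sum_{t\le T}f(t)^{-1/2}$, up to logarithmic and dimension factors. We have not determined the optimal dependence on $d$ in the horizon-free bound or in Theorem 5. Adversarially varying optimal arms also remain outside our analysis.

## References

- Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- H. Bastani, M. Bayati, and K. Khosravi. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- B. Hao, T. Lattimore, and C. Szepesvári. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
- J. He, D. Zhou, and Q. Gu. Uniform-PAC bounds for reinforcement learning with linear function approximation. *NeurIPS*, 2021.
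- T. Jin, X. Yang, X. Xiao, and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.
- K.-S. Jun and J. Kim. Noise-adaptive confidence sets for linear bandits and application to Bayesian optimization. arXiv:2402.07341, 2024.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, and Z. S. Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*, 2018.
- K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
- T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 1982.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
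- H. Lee and M. Oh. Infrequent exploration in linear bandits. *NeurIPS*, 2025. arXiv:2510.26000.
- Y. Liu, V. Y. F. Tan, and Y. Xu. Sampling allocation of LinUCB: Optimal design limits in the small-gap regime. arXiv:2610.06213, 2026.
- M. Papini, A. Tirinzoni, M. Restelli, A. Lazaric, and M. Pirotta. Leveraging good representations in linear contextual bandits. *ICML*, 2021.
- L. Pronzato. Asymptotic properties of nonlinear estimates in stochastic models with finite design space. *Statistics & Probability Letters*, 2009.
- R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*, 1969.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- W. Zhang, J. He, Z. Fan, and Q. Gu. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390, 2023.

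## A Proofs of the Regret Bounds

The standard results cited as Lemmas 5–9 are stated in Appendix D.

### A.1 Proof of Theorem 1

**Good events.** Suppose first that $K<\infty$. For each pair $x,x'\in\mathcal X$ with $g=(x-x')^\top\theta^*>0$, apply Theorem 3 twice, with $(z,\varepsilon)=(x',g/2)$ and $(z,\varepsilon)=(-x,g/2)$. Use failure probability $\delta/K^2$ each time.

There are at most $K^2$ applications. Hence, on an event $\mathcal E(\delta)$ of probability at least $1-\delta$,

$$\mathrm{reg}_t\le\begin{cases}2\gamma\|X_t\|_{V_{t-1}^{-1}}&\text{at every overestimation step},\\[2pt] 2\gamma\|x_t^*\|_{V_{t-1}^{-1}}&\text{at every underestimation step}.\end{cases}\tag{3}$$

If $K=\infty$, we omit this event and the bounds involving $\gamma$.

We also work on the events of Lemmas 3 and 5 and on $\bigcap_{n>n_0}E_n$. The last event is almost sure for a fixed optimal arm. Otherwise it fails with probability at most

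$$\sum_{n>n_0}de^{-n/(8\kappa)}\le8\kappa de^{-n_0/(8\kappa)}\le\delta.$$

The total failure probability is at most $4\delta$.

**Underestimation steps.** Fewer than $f^{-1}(\tau)$ steps have $f(t)<\tau$, and each costs at most $2S$.

At any other underestimation step $t\le T$, we have $f(t)>\max\{\tau_{\mathsf{Alg}},n_0\}$, so Lemma 4 applies with $n=f(t)$. By (3) and Lemma 5,

$$\Delta\le\mathrm{reg}_t\le2\min\{\gamma,\bar\beta_t\}\,\|x_t^*\|_{V_{t-1}^{-1}}\le\rho_t .$$

Thus the underestimation steps cost at most $G_{\rm const}$ in total. If $K<\infty$ or $f(t)=\omega(\log t)$, then $\rho_t\to0$, which proves the finiteness claim.

**Overestimation steps.** Let $\mathcal M$ be the set of these steps up to time $T$, and put $Z=\sum_{t\in\mathcal M}\mathrm{reg}_t^2$. Their total regret is at most $Z/\Delta$, and $|\mathcal M|\le Z/\Delta^2$.

Lemma 3 gives $Z\le4\sum_{t\le T}e_t^2\le32\beta_T^2$, which is the first entry of the minimum.

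For the second entry, (3) and Lemma 6 give

$$Z\le4\gamma^2\sum_{t\in\mathcal M}\|X_t\|^2_{V_{t-1}^{-1}}\le8d\gamma^2\log\Big(1+\frac Z{d\Delta^2}\Big).$$

With $y=Z/(d\Delta^2)$ and $c=8\gamma^2/\Delta^2$, this reads $y\le c\log(1+y)$. Since $\log(1+y)\le\sqrt y$, we get $y\le c^2$. Substituting back gives $y\le c\log(1+c^2)\le2c\log(1+c)$. Therefore, on $\mathcal E(\delta)$ alone,

$$\sum_{t\in\mathcal M}\mathrm{reg}_t\le\Gamma(\delta):=\frac{16d\gamma(\delta)^2}\Delta\log\Big(1+\frac{8\gamma(\delta)^2}{\Delta^2}\Big).\tag{4}$$

Adding the costs of the two kinds of steps proves the theorem. ∎

### A.2 Bounds on $G_{\rm const}$

We use the following consequence of concavity:

$$\log(1+x)\le x/y+\log(1+y)\qquad(x\ge0,\ y>0).\tag{5}$$

If $\rho_t\ge\Delta$, then $t\le t_*$. Hence $\rho_t\le\Delta\sqrt{n_*/f(t)}$ and $f(t)\le n_*$. The sum in $G_{\rm const}$ is therefore at most

$$\Delta\sqrt{n_*}\sum_{t:\,1\le f(t)\le n_*}f(t)^{-1/2}.$$

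For the four schedules of Table 1, the inner sum is at most, respectively,

$$2m\sqrt{n_*},\qquad O\big(\sqrt{n_*}\log^r(2+n_*)\big),\qquad O\big(n_*^{1/r-1/2}\big),\qquad e^{O(n_*^{1/r})}.$$

Adding $2Sf^{-1}(\tau)$ gives the table.

In the first three rows, the inequality $f(t_*)\le16\kappa\bar\beta_{t_*}^2/\Delta^2$ bounds $t_*$ by a polynomial in $m,\kappa,d,1/\Delta$ and $\log\frac1\delta$. The second bound on $\zeta^2$ then follows from (5) with $x=\log\frac1\delta$ and $y=d$.

### A.3 Proof of Corollary 1

We follow the determinant argument of Abbasi-Yadkori et al. (2011) and Lee and Oh (2025). Let

$$U=I_d+\sum_{t\le T:\,X_t\ne x^*}X_tX_t^\top .$$

The sum has at most $\mathcal R(T)/\Delta$ terms. Moreover, $V_T\preceq U+Tx^*x^{*\top}$, so $\det V_T\le(1+T)\det U$. Hence

$$\alpha_T\le\log(1+T)+d\log(1+\mathcal R(T)/\Delta).$$

With probability at least $1-2/T$, both Theorem 1 and the assumed bound on $\mathcal R_{\mathsf{Alg}}$ hold. Using $\beta_T\le\bar\beta_T$, we then have $\mathcal R(T)\le G_{\rm const}+P$, where $P$ is polynomial in $d$, $1/\Delta$ and $\log T$. By (5), $d\log(1+\log T)\le\log T+d\log(1+d)$. It follows that

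$$\alpha_T\le O\big(\log T+d\log(2+d/\Delta)\big)+d\log(1+G_{\rm const}/\Delta).$$

Insert this into

$$\frac{32\beta_T^2}\Delta\le\frac{64}{\Delta}\big(\sigma^2\alpha_T+2\sigma^2\log(4T)+S^2\big).$$

By (5) with $y=64\sigma^2d/\Delta^2$, the term involving $G_{\rm const}$ satisfies

$$\frac{64\sigma^2d}\Delta\log\Big(1+\frac{G_{\rm const}}\Delta\Big)\le G_{\rm const}+\frac{64\sigma^2d}\Delta\log\Big(1+\frac{64\sigma^2d}{\Delta^2}\Big).$$

Substitution into Theorem 1 completes the proof. ∎

### A.4 Proof of Theorem 2

Constants in this proof may depend on the instance and on $f$, but not on $T$ or $\mathsf{Alg}$. Since $f(t)=\omega(\log t)$, we have $\sum_te^{-cf(t)}<\infty$ for every $c>0$.

By (4), for every $\delta$, the regret of the overestimation steps exceeds $\Gamma(\delta)$ with probability at most $\delta$. Its expectation is therefore at most $\int_0^1\Gamma(\delta)\,d\delta<\infty$.

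Now fix a constant $L>0$. Suppose that $\mathcal E(t^{-2})$ holds and that $t$ is an underestimation step with $\|x_t^*\|^2_{V_{t-1}^{-1}}\le L/f(t)$. Then (3) gives

$$\Delta^2f(t)\le4L\gamma(t^{-2})^2=O(\log t).$$

This is impossible for $t$ larger than some constant $t_0$. Since $\sum_tt^{-2}<\infty$, there is a constant $C_L$ such that

$$\mathbb E\,\mathcal R^G(T)\le C_L+2S\sum_{t_0<t\le T,\ t\notin\mathcal T_e}\mathbb P\Big(\|x_t^*\|^2_{V_{t-1}^{-1}}>\frac L{f(t)}\Big).\tag{6}$$

**Part (a).** Take $L=4\kappa$. By Lemma 4, each probability in (6) is at most

$$de^{-f(t)/(8\kappa)}+\mathbb P\big(N_{\rm sub}(f(t))>f(t)/(4\kappa)\big).$$

The first terms are summable, which proves (a).

**Part (b).** Let $p$ be the smallest positive value of $\mathbb P(x_1^*=x)$. Fix a greedy step $t\le T$ with $n=f(t)\ge1$, and put $\delta_t=\max\{1/T,t^{-2}\}$. By Lemma 5 and the scalar case of Lemma 7, the following hold outside an event of probability $\delta_t+Ke^{-np/8}$:

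- At every call, $\|\tilde\theta-\theta^*\|_W\le b':=\sigma\sqrt{\log\det W+2\log(1/\delta_t)}+S$.
- Each $x$ in the support of $x_1^*$ is the optimal arm in at least $np/2$ of the first $n$ calls.

At calls before time $t$, we have $b'=O(\sqrt{\log t})$. Also, $b'$ is at most the radius $b$ used by LinUCB, because $\delta_t\ge1/T$.

Fix $x$ in the support. Among the first $n$ calls, consider those in which $x$ is optimal. Some arm $X$ is selected in at least $np/(2K)$ of them. At the last such selection, $X$ has already been selected $N\ge np/(2K)-1$ times. Since $W\succeq(1+N)XX^\top$,

$$\|X\|_{W^{-1}}^2\le\frac{2K}{np}.$$

At that call, the selection rule and the confidence bound give

$$(b-b')\|x\|_{W^{-1}}+(x-X)^\top\theta^*\le(b+b')\|X\|_{W^{-1}}.$$

If $X=x$ or $b\ge2b'$, then $\|x\|_{W^{-1}}\le3\|X\|_{W^{-1}}$. In the remaining case, $\Delta\le3b'\sqrt{2K/(np)}$. This is impossible for $t$ beyond a constant, because $n=\omega(\log t)$.

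Since $W\preceq V_{t-1}$ and $x$ was arbitrary, we conclude that $\|x_t^*\|^2_{V_{t-1}^{-1}}\le18K/(pf(t))$ for all such $t$. Apply (6) with $L=18K/p$. We have $\sum_{t\le T}\delta_t\le3$ and $\sum_tKe^{-pf(t)/8}<\infty$, so $\mathbb E\,\mathcal R^G(T)\le C$.

It remains to bound the regret of LinUCB itself. With probability at least $1-1/T$, every call that selects a suboptimal arm $X$ satisfies $\Delta\le2b\|X\|_{W^{-1}}$. If $X$ was selected in $N$ earlier calls, this gives $1+N\le4b^2/\Delta^2=O(\log T)$. Summing over the $K$ arms yields $\mathbb E\,\mathcal R_{\mathsf{Alg}}(f(T))=O(\log T)$. ∎

### A.5 Proof of Theorem 4

Generate the successive rewards of arm $1$ in advance, and let $S_k$ be the sum of the first $k$. After $k$ selections of arm $1$, the ridge estimate is $S_k/(1+k)$. If $S_k<0$, the next selection of arm $1$ must therefore be made by $\mathsf{Alg}$.

Put $n=f(t)$ and $m=2n+1$. Let $E$ be the event that at least $n+1$ of $S_1,\dots,S_m$ are negative. On $E$, selecting arm $1$ more than $m$ times would require at least $n+1$ calls to $\mathsf{Alg}$. So arm $1$ is selected at most $m$ times by step $t$, and at least $t-n-m=t-3n-1$ greedy steps select arm $0$.

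Let $P_\mu$ be the law of the first $m$ rewards when their mean is $\mu$. Since $m$ is odd, symmetry gives $P_0(E)=1/2$. By the Cauchy–Schwarz inequality,

$$\frac14=P_0(E)^2\le P_\Delta(E)\,\mathbb E_{P_\Delta}\Big[\Big(\frac{dP_0}{dP_\Delta}\Big)^2\Big]=P_\Delta(E)\,e^{m\Delta^2}.$$

This is the claimed bound. ∎

### A.6 Proof of Theorem 5

**Part (a).** Work on the events of Lemmas 3 and 5. At a greedy step $t$, let $\bar x$ be the average of the $n=f(t)$ arms selected by $\mathsf{Alg}$ so far. Then $X_t^\top\hat\theta_{t-1}\ge\bar x^\top\hat\theta_{t-1}$. By Jensen's inequality,

$$(\bar x^\top u_{t-1})^2\le\frac{\|u_{t-1}\|_{V_{t-1}}^2}n\le\frac{\beta_T^2}n .$$

Hence

$$\mathrm{reg}_t\le\frac{\mathcal R_{\mathsf{Alg}}(n)}n+(X_t-\bar x)^\top u_{t-1}\le\frac{B+\beta_T}{\sqrt{f(t)}}+|e_t| .$$

Sum over the greedy steps. The claim follows from $\sum_{t\le T}|e_t|\le\beta_T\sqrt{8T}$, $\mathcal R_{\mathsf{Alg}}(f(T))\le B\sqrt T$ and $\sqrt T\le F(T)$.

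**Part (b).** Choose $t\le T$ to maximize $t/\sqrt{f(t)}$, and put $n=f(t)$. Then $F(T)\le(1+\log T)\,t/\sqrt n$. It suffices to find an instance with $\mathbb E\,\mathcal R(t)=\Omega(t/\sqrt n)$.

If $t\ge8n$, then $t-3n-1\ge t/2$. Theorem 4 with $\Delta=(2n+1)^{-1/2}$ gives $\mathbb E\,\mathcal R(t)\ge t/(8e\sqrt{3n})$.

If $t<8n$, then $t/\sqrt n<\sqrt{8t}$. Take arms $\{0,1\}$, standard Gaussian noise and $\theta^*=\pm t^{-1/2}$. The two laws of the first $t$ steps have KL divergence at most $2$. Apply Lemma 9 to the event that arm $1$ is selected at most $t/2$ times. One of the two instances then has $\mathbb E\,\mathcal R(t)\ge\sqrt t/(8e^2)$. ∎

## B Horizon-Free Analysis of Ridge Regression

**Proof of Theorem 3.** Let $A$ consist of $\mathcal X$ and the $d$ standard basis vectors. Take $H$ from Lemma 2. This set is deterministic, and $|H|\le(8(K+d))^d$. Put

$$\ell=d\log\big(8(K+d)\big)+\log\tfrac1\delta,\qquad \xi_t=\sum_{s\le t}X_s\eta_s .$$

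For each $h\in H$, the process

$$\exp\Big(\frac\varepsilon{\sigma^2}h^\top\xi_t-\frac{\varepsilon^2}{2\sigma^2}\sum_{s\le t}(h^\top X_s)^2\Big)$$

is a nonnegative supermartingale starting at $1$. By Lemma 8 and a union bound, with probability at least $1-\delta$,

$$\varepsilon h^\top\xi_t\le\frac{\varepsilon^2}2\sum_{s\le t}(h^\top X_s)^2+\sigma^2\ell\qquad\text{for all }t\text{ and all }h\in H.$$

We also have $V_tu_t=\xi_t-\theta^*$ and $-\varepsilon h^\top\theta^*\le\frac12\varepsilon^2\|h\|_2^2+\frac12S^2$. On the same event, therefore,

$$\varepsilon h^\top V_tu_t\le\tfrac12\varepsilon^2\|h\|_{V_t}^2+\sigma^2\ell+\tfrac12S^2\qquad\text{for all }t\text{ and all }h\in H.\tag{7}$$

Suppose that $z^\top u_t\ge\varepsilon$. Lemma 2, applied to $u_t/\varepsilon$, gives $h\in H$ with

$$\varepsilon(a^\top h)^2\le(a^\top h)(a^\top u_t)\qquad\text{for all }a\in A.$$

The matrix $V_t$ is a nonnegative combination of the matrices $aa^\top$ with $a\in A$. Taking the same combination of these inequalities yields $\varepsilon\|h\|_{V_t}^2\le h^\top V_tu_t$. Together with (7), this gives

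$$\varepsilon^2\|h\|_{V_t}^2\le S^2+2\sigma^2\ell .$$

Finally, $\frac12=z^\top h\le\|z\|_{V_t^{-1}}\|h\|_{V_t}$. Hence $\varepsilon\le2\|z\|_{V_t^{-1}}\sqrt{S^2+2\sigma^2\ell}$. ∎

## C Proofs of Technical Lemmas

### C.1 Proof of Lemma 1

For $v\in\mathbb R^d$, define its sign pattern $s(v)=(\operatorname{sign}a^\top v)_{a\in A}\in\{-1,0,1\}^A$. Fix one representative vector for each pattern that occurs.

**Decomposition.** Given $v$, put $v_1=v$. While $v_j\ne0$, let $r_j$ be the representative of $s(v_j)$, and set

$$\lambda_j=\min_{a\in A:\,a^\top v_j\ne0}\frac{a^\top v_j}{a^\top r_j}>0,\qquad v_{j+1}=v_j-\lambda_jr_j .$$

The minimum is over a nonempty set because $A$ spans $\mathbb R^d$. Let $a_j$ attain it.

Each entry of $s(v_{j+1})$ is either zero or equal to the corresponding entry of $s(v_j)$. Moreover, $a_j^\top v_{j+1}=0$. So $v_j$ is orthogonal to $a_1,\dots,a_{j-1}$ but not to $a_j$, which shows that the $a_j$ are linearly independent.

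The procedure therefore stops after $k\le d$ steps, with $v=\sum_{j\le k}\lambda_jr_j$. For each $a\in A$, the nonzero numbers among $a^\top r_1,\dots,a^\top r_k$ have the same sign. Thus the cone generated by $r_1,\dots,r_k$ has the required sign property.

**Covering.** There are finitely many representatives, so the vectors $v$ with $k<d$ lie in a finite union of proper subspaces. The cones arising with $k=d$ thus cover a dense set. They are closed and finite in number, so they cover $\mathbb R^d$.

**Counting.** Let $k=d$. We claim that $(r_1,\dots,r_d)$ is determined by the list $(a_j,\operatorname{sign}a_j^\top v_j)_{j\le d}$.

The vectors $a_1,\dots,a_d$ form a basis. Write a nonzero $a\in A$ as $a=\sum_{i\le l}c_ia_i$ with $c_l\ne0$. Then:

- For $j>l$, we have $a^\top v_j=0$.
- For $j=l$, we have $a^\top v_l=c_la_l^\top v_l\ne0$, and its sign is determined by the list.
- For $j<l$, the number $a^\top v_j$ has the same sign as $a^\top v_l$, because nonzero entries of a pattern are inherited from earlier patterns.

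So the list determines every $s(v_j)$, and hence every $r_j$. There are at most $(2|A|)^d$ lists. ∎

### C.2 Proof of Lemma 2

Consider a cone from Lemma 1, with generators $r_1,\dots,r_d$, and let $J=\{j:z^\top r_j>0\}$. Include in $H$ all vectors

$$h=\sum_{j\in J}\frac{k_j}{2d\,z^\top r_j}\,r_j,\qquad k_j\in\{0,1,2,\dots\},\quad\sum_{j\in J}k_j=d .$$

Each satisfies $z^\top h=\frac12$. A cone contributes at most $\binom{2d-1}d\le4^d$ vectors, so $|H|\le(8|A|)^d$.

Let $z^\top u\ge1$. Choose a cone containing $u$, and write $u=\sum_j\lambda_jr_j$ with $\lambda_j\ge0$. Then $\sum_{j\in J}\lambda_jz^\top r_j\ge1$, so

$$\sum_{j\in J}\lfloor2d\lambda_jz^\top r_j\rfloor\ge2d-d=d .$$

We can therefore choose integers $0\le k_j\le2d\lambda_jz^\top r_j$, for $j\in J$, that sum to $d$. For the resulting $h$, both $h$ and $u-h$ lie in the cone. Lemma 1 gives $(a^\top h)\,a^\top(u-h)\ge0$ for all $a\in A$. ∎

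### C.3 Proof of Lemma 3

Put $Q_t=\|u_t\|_{V_t}^2$ and $w_t=\|X_t\|^2_{V_{t-1}^{-1}}\le1$. Then $Q_0\le S^2$ and $\sum_{t\le T}\log(1+w_t)=\alpha_T$.

Since $V_tu_t=V_{t-1}u_{t-1}+X_t\eta_t$, the Sherman–Morrison formula gives

$$Q_t-Q_{t-1}=2e_t\eta_t+w_t\eta_t^2-\frac{(e_t+w_t\eta_t)^2}{1+w_t}=D_t-\frac{e_t^2}{1+w_t},\qquad D_t:=\frac{2e_t\eta_t+w_t\eta_t^2}{1+w_t}.$$

Writing $\Lambda_T=\sum_{t\le T}e_t^2/(1+w_t)$ and using $Q_T\ge0$, we obtain

$$\Lambda_T\le S^2+\sum_{t\le T}D_t.\tag{8}$$

Let $\eta$ be $\sigma$-subGaussian and let $g$ be an independent standard Gaussian. For $a\in\mathbb R$ and $0\le2b\sigma^2<1$,

$$\mathbb Ee^{a\eta+b\eta^2}=\mathbb Ee^{(a+\sqrt{2b}\,g)\eta}\le\mathbb Ee^{\sigma^2(a+\sqrt{2b}\,g)^2/2}=\frac1{\sqrt{1-2b\sigma^2}}\exp\Big(\frac{a^2\sigma^2}{2(1-2b\sigma^2)}\Big).$$

Apply this conditionally on $\mathcal F_{t-1}$, with

$$a=\frac{e_t}{2\sigma^2(1+w_t)},\qquad b=\frac{w_t}{4\sigma^2(1+w_t)}.$$

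Since $1-2b\sigma^2\ge1/(1+w_t)$, we get

$$\mathbb E\big[e^{D_t/(4\sigma^2)}\mid\mathcal F_{t-1}\big]\le\sqrt{1+w_t}\,\exp\Big(\frac{e_t^2}{8\sigma^2(1+w_t)}\Big).$$

Hence $\exp\big(\sum_{t\le T}D_t/(4\sigma^2)-\Lambda_T/(8\sigma^2)-\alpha_T/2\big)$ is a supermartingale. By Lemma 8, with probability at least $1-\delta$, for all $T$,

$$\sum_{t\le T}D_t\le\tfrac12\Lambda_T+2\sigma^2\big(\alpha_T+2\log\tfrac1\delta\big).$$

Combining this with (8) gives

$$\sum_{t\le T}e_t^2\le2\Lambda_T\le4S^2+8\sigma^2\big(\alpha_T+2\log\tfrac1\delta\big)\le8\beta_T^2 ,$$

as claimed. ∎

### C.4 Proof of Lemma 4

The case $\Sigma=0$ is trivial, so assume $\Sigma\ne0$. Almost surely every $x_t^*$ lies in the range of $\Sigma$, so the definition of $\kappa$ gives $x_t^*x_t^{*\top}\preceq\kappa\Sigma$.

Let $t_1<\dots<t_n$ be the first $n$ elements of $\mathcal T_e$, and define

$$E_n=\Big\{\sum_{i\le n}x_{t_i}^*x_{t_i}^{*\top}\succeq\frac n2\Sigma\Big\}.$$

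For a fixed optimal arm this event is certain. In general, the schedule is deterministic, so the vectors $(\Sigma^\dagger)^{1/2}x_{t_i}^*$ are i.i.d. Their squared norms are at most $\kappa$, and their second-moment matrix is the identity on the range of $\Sigma$. Lemma 7, applied on that range, gives $\mathbb P(E_n)\ge1-de^{-n/(8\kappa)}$.

Suppose that $E_n$ holds and $N_{\rm sub}(n)\le n/(4\kappa)$. At a greedy step $t$ with $f(t)=n$, all $n$ calls precede $t$. Keeping only the calls that selected the optimal arm, we obtain

$$V_{t-1}\succeq\frac n2\Sigma-N_{\rm sub}(n)\,\kappa\Sigma\succeq\frac n4\Sigma\succeq\frac n{4\kappa}x_t^*x_t^{*\top}.$$

This implies $\|x_t^*\|^2_{V_{t-1}^{-1}}\le4\kappa/n$. ∎

## D Auxiliary Lemmas

**Lemma 5** (Abbasi-Yadkori et al., 2011, Theorem 2). *With probability at least $1-\delta$, $\|\hat\theta_t-\theta^*\|_{V_t}\le\beta_t$ for all $t\ge0$.*

**Lemma 6** (Abbasi-Yadkori et al., 2011, Lemmas 10 and 11). *For any sequence $(X_t)$ in the unit ball and any finite $\mathcal M\subset\mathbb N$,*

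$$\sum_{t\in\mathcal M}\|X_t\|^2_{V_{t-1}^{-1}}\le2d\log(1+|\mathcal M|/d).$$

The cited lemmas are deterministic and treat a full sequence. This form follows by applying them to $(X_t)_{t\in\mathcal M}$, since $V_{t-1}\succeq I_d+\sum_{s\in\mathcal M,\,s<t}X_sX_s^\top$.

**Lemma 7** (Tropp, 2012, Theorem 1.1). *Let $M_1,\dots,M_n$ be independent positive semidefinite $k\times k$ matrices with eigenvalues at most $R$, and let $\mu=\lambda_{\min}(\sum_i\mathbb EM_i)$. Then*

$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iM_i\Big)\le\frac\mu2\Big)\le ke^{-\mu/(8R)}.$$

**Lemma 8** (Ville's inequality). *A nonnegative supermartingale $(M_t)$ with $M_0=1$ satisfies $\mathbb P(\sup_tM_t\ge1/\delta)\le\delta$.*

**Lemma 9** (Bretagnolle–Huber inequality; Lattimore and Szepesvári, 2020, Theorem 14.2). *For probability measures $P,Q$ on the same space and any event $E$,*

$$P(E)+Q(E^c)\ge\tfrac12e^{-D_{\rm KL}(P,Q)}.$$
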